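\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\X}{\mathcal X}
\newcommand{\XX}{\mathbb X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\IX}{\mathrm{EXP3.IX}}

\title{The Exact Price of Optimism in Contextual Bandits\\ with Non-Stationary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
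\maketitle

\begin{abstract}
A learning rule for contextual bandits is \emph{optimistically universal} if it has sublinear regret against every measurable policy, under every context process for which some rule achieves this. Blanchard, Hanneke and Jaillet proved that such rules exist for stationary rewards and, in general, do not exist for adversarial rewards. We make their impossibility theorem sharp in two ways. First, we compute its price. With $K$ actions, a rule that is consistent on Hanneke's class $\Cc_1$ must incur average regret $\rho_K$ on another learnable process, where $\rho_2=1/4$ and $\rho_K=1-1/(K-1)$ for $K\ge3$. A new rule attains this value, even against adaptive adversaries. The two bounds match along the whole trade-off curve between reward and regret. Second, we determine how much non-stationarity causes the impossibility. If the variation of the rewards is controlled by an arbitrary pseudometric on time, an optimistically universal rule exists if and only if finitely many small balls cover all but a small fraction of time. Thus convergent and periodic rewards admit such a rule, while any unbounded budget of changes, however slowly it grows, already carries the full price $\rho_K$.
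\end{abstract}

\tableofcontents

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions, and is told the reward of that action only. We study what can be guaranteed when the benchmark is the set of all measurable policies, the contexts form a general stochastic process, and the rewards change over time.

\paragraph{Universal consistency and optimistic learning.}
A rule is \emph{universally consistent} under a context process if its average regret against each measurable policy vanishes for all rewards in a given model. The process is then called \emph{learnable}. Following Hanneke \cite{H21}, one hopes for a single rule that works under all learnable processes. Such a rule is \emph{optimistically universal}.

\paragraph{Universal learning with non-stationary rewards.}
Blanchard, Hanneke and Jaillet \cite{BHJadv} showed that this hope fails for adversarial rewards whenever the context space carries a non-atomic probability measure. Two learnable families are in conflict. Processes in the class $\Cc_1$, which contains all stationary processes, are learned by \emph{generalization}, that is, by competing with a countable dense set of policies. Deterministic sequences with sublinearly many distinct values are learned by \emph{personalization}, that is, by running one bandit algorithm per context. No rule is consistent on both families.

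This leaves two questions. How much regret does the conflict force? How far from stationary must the rewards be for it to arise? We answer the first exactly. We answer the second for every model defined by a pseudometric on time, a switching budget or a variation budget.

\subsection{Related works}

\paragraph{Literature on optimistic learning.}
With full feedback, optimistically universal rules exist for noiseless responses \cite{B22} and, under mild conditions on the value space, for adversarial responses \cite{BJ23}. They also exist for stationary contextual bandits, where the learnable processes form the class $\Cc_2$ \cite{BHJstat}. The closest work is \cite{BHJadv}. Its proof gives expected average regret at least $1/32$ on a learnable process, for any rule that is consistent on $\Cc_1$. That paper also shows that some $\Cc_2$ processes are not learnable with memoryless rewards, and that any fixed positive tolerance can be met on all of $\Cc_2$. Its finer conditions for the learnability of a single process are not used here.

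\paragraph{Literature on non-stationarity and approachability.}
Lipschitz constraints in time \cite{S14} and variation budgets \cite{BGZ14} are standard models of changing rewards. Trade-offs between regret rates against different policy classes appear in \cite{MZ21}. One of our algorithms is built on Blackwell's approachability argument \cite{Bl56}, in infinite dimension \cite{Le03}, with coordinates truncated at zero as for virtual queues \cite{Ne10}. The use of such arguments to obtain forecasts that are unbiased on many subsequences comes from the calibration literature \cite{F99,LNPR,NRRX}.

\subsection{Summary of the present work}

Let $\phi_K(s)=(1-s)\min\{1,(K-1)s\}$. We give a rule that is consistent on $\Cc_1$ and has the following guarantee on all of $\Cc_2$: when its average reward is $s$, its average regret is at most $\phi_K(s)+o(1)$. We show that no rule consistent on $\Cc_1$ improves this bound at any $s\in(0,1)$. The maximum of $\phi_K$ is $\rho_K$. For large $K$ this is barely below $1-1/K$, the worst-case regret of uniformly random play.

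We then consider rewards whose variation is controlled by a pseudometric $d$ on time. A single property of $d$, which we call tightness, decides both whether an optimistically universal rule exists and whether all $\Cc_2$ processes are learnable. For finite action sets, the positive theorem of \cite{BHJstat} is the case $d=0$, and the negative theorem of \cite{BHJadv} is the case of the discrete metric.

\subsection{Overview of contributions and techniques}

\paragraph{Lower bounds.}
We start from the construction of \cite{BHJadv}. A list of random contexts is repeated many times, a safe action competes with uncertain ones, and a realization on which the learner has stopped exploring is frozen. We isolate what this construction needs from the reward model, namely sets of times of positive density on which the rewards can be chosen freely. We also find the extremal reward distribution.

\paragraph{A rule attaining the price.}
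The lower bound shows that a rule consistent on $\Cc_1$ cannot afford to explore each context separately. It can still check, at each context, whether the action it \emph{does} play pays what was forecast, since this needs no exploration. All other comparisons are made over the whole population, where a vanishing exploration rate is enough. A three-case inequality turns these two kinds of checks into the bound $\phi_K$, and a single potential enforces them together.

\paragraph{Optimistic learning beyond stationarity.}
As in \cite{BHJstat}, we sort times by the number of earlier duplicates, estimate the benefit of personalization on a small sample, and switch to it for several periods when it looks useful. Here the best action at a context can change, so we make the switch permanent for each context. The remaining visits then form initial segments of bandit runs, where adversarial regret bounds apply. A union bound over all possible histories of switches keeps the estimates valid.

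\section{Preliminaries}

The context space $\X$ is separable and metrizable, with its Borel $\sigma$-algebra. The action set is $[K]=\{1,\dots,K\}$ with $K\ge2$. A \emph{policy} is a measurable map $\pi:\X\to[K]$. The contexts form a stochastic process $\XX=(X_t)_{t\ge1}$, which the learner does not influence.

At time $t$, a reward vector $r_t\in[0,1]^K$ is drawn. The learner sees $X_t$, selects $\hat a_t$, and sees $r_t(\hat a_t)$. A \emph{learning rule} makes this selection measurably from its observations and private randomness. The randomness it draws at time $t$ is independent of $\XX$, of $r_1,\dots,r_t$ and of its earlier draws. We write
\[
V_T=\frac1T\sum_{t\le T}r_t(\hat a_t),\qquad
R_T(\pi)=\frac1T\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(\hat a_t)\big),\qquad
n_t=|\{t'\le t:X_{t'}=X_t\}|.
\]

\begin{definition}[Reward models]
For \emph{online} rewards, the law of $r_t$ may depend on $t$, on $X_1,\dots,X_t$ and on past actions and rewards. The rewards are \emph{memoryless} if, given $\XX$ and all the learner's randomness, the $r_t$ are independent and the law of $r_t$ depends only on $(t,X_t)$. We then denote the mean by $\bar r_t(a\mid x)$, and write $\bar r_t(a)=\bar r_t(a\mid X_t)$. Memoryless rewards are \emph{stationary} if the law does not depend on $t$, and \emph{noiseless} if $r_t=\bar r_t$. A \emph{reward model} is any set $\Rc$ of online reward mechanisms.
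\end{definition}

\begin{definition}[Consistency and optimistic learning]
A rule is \emph{consistent} for a process and rewards if $\limsup_TR_T(\pi)\le0$ almost surely, for each policy $\pi$. It is \emph{universally consistent} for $\Rc$ under $\XX$ if this holds for all rewards in $\Rc$. The set of processes admitting such a rule is $\Cc_\Rc$. A rule is \emph{optimistically universal} for $\Rc$ if it is universally consistent under every $\XX\in\Cc_\Rc$.
\end{definition}

\subsection{Two main classes of stochastic processes}

For a possibly random set $\Tc\subset\N$, let $\hat\mu_\Tc(A)=\limsup_T\frac1T\sum_{t\le T,\,t\in\Tc}\one_A(X_t)$.

\begin{condition}[\cite{H21,BHJstat}]
We write $(X_t)_{t\in\Tc}\in\Cc_1'$ if $\E[\hat\mu_\Tc(A_k)]\to0$ for all Borel sets $A_k\downarrow\emptyset$. When $\Tc=\N$ we write $\XX\in\Cc_1$.
\end{condition}

\begin{condition}[\cite{H21}]
We write $\XX\in\Cc_2$ if, for each sequence of disjoint Borel sets, the number of them visited by $X_1,\dots,X_T$ is almost surely $o(T)$.
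\end{condition}

We use the following known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] \cite[Lemma 24]{H21}, in the form stated in \cite[Section 5.2]{BHJadv}. There are policies $(\pi^j)_{j\ge1}$ such that $\inf_j\E[\hat\mu_\Tc(\{\pi^j\ne\pi\})]=0$ for every $(X_t)_{t\in\Tc}\in\Cc_1'$ and every policy $\pi$.
\item[(b)] \cite{BHJstat}. If $\XX\in\Cc_2$, then $(X_t)_{t:\,n_t\le M}\in\Cc_1'$ for every $M\in\N$.
\item[(c)] \cite{H21,BHJstat}. All i.i.d.\ processes are in $\Cc_1$, and $\Cc_1\subset\Cc_2$. If $\Rc$ contains the stationary noiseless rewards, then $\Cc_\Rc\subset\Cc_2$.
\item[(d)] \cite[Section 4]{BHJadv}. For every reward model, $\Cc_\Rc$ contains $\Cc_1$ and all deterministic $\Cc_2$ processes.
\item[(e)] \cite[Section 5.3]{BHJadv}. For each $\epsilon>0$, some rule satisfies $\limsup_TR_T(\pi)\le\epsilon$ almost surely, for all $\XX\in\Cc_2$, online rewards and policies $\pi$.
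\end{enumerate}
\end{lemma}

\subsection{Useful algorithms}

By the \emph{martingale strong law} we mean that martingale differences bounded by $O(t^c)$, with $c<1/2$, have partial sums $o(T)$ almost surely.

Both of our rules explore as follows. Let $\gamma_t=t^{-1/20}$ and draw independent Bernoulli variables $B_t$ of mean $\gamma_t$. If $B_t=1$, time $t$ is a \emph{probe} and $\hat a_t$ is uniform on $[K]$. Almost surely there are $O(T^{19/20})$ probes up to time $T$. The learner can compute
\[
\tilde r_t(a)=\frac K{\gamma_t}B_t\one[\hat a_t=a]\,r_t(a).
\]
Let $\E_t$ denote expectation given $\XX$, $r_1,\dots,r_t$ and the learner's draws before time $t$. Then $\E_t\tilde r_t=r_t$ and $\|\tilde r_t\|_1\le Kt^{1/20}$.

For personalization we use Neu's algorithm.

\begin{theorem}[\cite{Neu15}]\label{thm:neu}
The $K$-armed bandit algorithm $\IX$ does not need the horizon, and satisfies the following for a constant $c=c(K)$. For all $m\ge1$ and $\delta\in(0,1)$, its cumulative regret against the best action after $m$ rounds is at most $c\sqrt m\ln(2/\delta)$ with probability at least $1-\delta$.
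\end{theorem}

\begin{lemma}\label{lem:runs}
Fix the reward vectors $(r_t)$ and disjoint sets of times, called runs. Use an independent copy of $\IX$ on each run. For each $\epsilon>0$ there is $C_\epsilon=C(\epsilon,K)$ such that, almost surely, the following holds for all large $T$. For any $N$ runs, any initial segments of them in $[1,T]$, and any choice of one comparison action per run, the total regret on these segments is at most $\epsilon T+C_\epsilon\sqrt{NT}$.
\end{lemma}

\begin{proof}
Order the runs by their first time. Let $\mathrm{Reg}_j(m)$ be the regret of run $j$ after $m$ rounds, and let $Y_j=\sup_{m\ge0}(\mathrm{Reg}_j(m)-\epsilon m)\ge0$. Theorem~\ref{thm:neu} and the inequality $y+\epsilon m/2\ge\sqrt{2\epsilon ym}$ give
\[
\PP(Y_j>y)\le\sum_{m\ge1}2e^{-(y+\epsilon m)/(c\sqrt m)}\le2e^{-\sqrt{2\epsilon y}/c}\sum_{m\ge1}e^{-\epsilon\sqrt m/(2c)}.
\]
So the independent variables $Y_j$ have uniformly bounded fourth moments. By the strong law, $\sum_{j\le T}Y_j^2\le C_\epsilon^2T$ for all large $T$. Only the first $T$ runs can meet $[1,T]$, and the Cauchy--Schwarz inequality concludes.
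\end{proof}

\section{Statement of results}

Define the concave function $\phi_K$ on $[0,1]$ and its maximum by
\[
\phi_K(s)=(1-s)\min\{1,(K-1)s\},\qquad
\rho_K=\max_s\phi_K(s)=\begin{cases}1/4&K=2,\\ 1-\frac1{K-1}&K\ge3.\end{cases}
\]
Our first result gives the exact regret forced by consistency on $\Cc_1$.

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(i)] There is a rule that is universally consistent for online rewards under every $\Cc_1$ process, and such that for all $\XX\in\Cc_2$, online rewards and policies $\pi$,
\[
\limsup_{T\to\infty}\big(R_T(\pi)-\phi_K(V_T)\big)\le0\quad(a.s.).
\]
In particular, $\limsup_TR_T(\pi)\le\rho_K$.
\item[(ii)] Suppose that $\X$ admits a non-atomic probability measure. Take any rule that is universally consistent for noiseless memoryless rewards under every $\Cc_1$ process, and any $s\in(0,1)$. There are a deterministic $\Cc_2$ process, stationary noiseless rewards, a policy $\pi$ and a deterministic sequence of times $T\to\infty$ along which
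\[
V_T\to s\quad\text{and}\quad R_T(\pi)\to\phi_K(s)\quad(a.s.).
\]
\end{enumerate}
\end{theorem}

This determines which pairs of tolerances a rule can meet. Say that a rule has \emph{tolerance} $\alpha$ on a class of processes if $\limsup_TR_T(\pi)\le\alpha$ almost surely, for all processes in the class, all rewards in the model and all policies.

\begin{corollary}\label{cor:tol}
Let $\X$ admit a non-atomic probability measure, let $\Rc$ contain the noiseless memoryless rewards, and let $0\le\alpha\le\alpha'$. Some rule has tolerance $\alpha$ on $\Cc_1$ and tolerance $\alpha'$ on $\Cc_\Rc$ if and only if $\alpha>0$ or $\alpha'\ge\rho_K$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:known}(c,d), $\Cc_\Rc$ lies between the deterministic $\Cc_2$ processes and $\Cc_2$. If $\alpha>0$, use Lemma~\ref{lem:known}(e). If $\alpha=0$, use Theorem~\ref{thm:price} with $s$ maximizing $\phi_K$.
\end{proof}

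The impossibility theorem of \cite{BHJadv} is the case $\alpha=\alpha'=0$. The value $\rho_K$ is the same for memoryless rewards, online rewards and every model in between.

\subsection{Reward models with regularity in time}

Let $d$ be a pseudometric on $\N$. We attach to it a narrow model and a broad one.
\begin{itemize}
\item $\Lip(d)$ consists of the noiseless memoryless rewards with $|\bar r_t(a\mid x)-\bar r_{t'}(a\mid x)|\le d(t,t')$ for all $a,x,t,t'$.
\item $\UC(d)$ consists of the memoryless rewards such that $t\mapsto\bar r_t(a\mid x)$ is uniformly continuous for $d$, for each $(a,x)$. The modulus is unknown and may depend on $x$.
\end{itemize}

\begin{condition}
The pseudometric $d$ is \emph{tight} if for every $\epsilon>0$ there is $m$ such that
\[
\limsup_{T\to\infty}\frac1T\big|\{t\le T:d(t,[m])>\epsilon\}\big|\le\epsilon .
\]
\end{condition}

\begin{theorem}\label{thm:dichotomy}
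Let $\Rc$ be a reward model containing the stationary noiseless rewards.
\begin{enumerate}
\item[(i)] If $d$ is tight and $\Rc\subset\UC(d)$, then $\Cc_\Rc=\Cc_2$ and an optimistically universal rule exists.
\item[(ii)] If $d$ is not tight, $\Rc\supset\Lip(d)$ and $\X$ admits a non-atomic probability measure, then $\Cc_\Rc\subsetneq\Cc_2$ and no optimistically universal rule exists.
\end{enumerate}
\end{theorem}

On such a space, tightness is therefore necessary and sufficient for every model between $\Lip(d)$ and $\UC(d)$. Table~\ref{tab} lists some consequences, which are justified in Section~\ref{sec:ext}. Parts (ii) of Theorems~\ref{thm:price} and~\ref{thm:dichotomy} are proved in Section~\ref{sec:lower}. Parts (i) are proved in Sections~\ref{sec:upper} and~\ref{sec:tight} respectively.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Rewards}&\textbf{Learnable}&\textbf{Optimistic rule?}&\textbf{Price}\\
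\hline\hline
Stationary&$\Cc_2$ \cite{BHJstat}&Yes \cite{BHJstat}&$0$\\
Convergent at each context&$\Cc_2$&Yes&$0$\\
Periodic at each context&$\Cc_2$&Yes&$0$\\
Bounded switching, variation or drift budget&$\Cc_2$&Yes&$0$\\
\hline
Unbounded switching, variation or drift budget&$\subsetneq\Cc_2$&No&$\rho_K$\\
Memoryless or online&$\subsetneq\Cc_2$ \cite{BHJadv}&No \cite{BHJadv}&$\rho_K$\\
\hline
\end{tabular}
\caption{Results when $\X$ admits a non-atomic probability measure. The price is the least tolerance on learnable processes among rules that are universally consistent on $\Cc_1$.}
\label{tab}
\end{table}

\paragraph{Open question:}
\textit{For non-tight $d$, our results place the price of $\Lip(d)$ in $(0,\rho_K]$. Is there a formula for it in terms of $d$?}

\section{Non-existence of optimistically universal rules}\label{sec:lower}

In this section $\mu$ is a non-atomic probability measure on $\X$.

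\subsection{Free windows}

\begin{definition}
Let $\beta,\sigma\in(0,1]$. A model $\Rc$ has \emph{$(\beta,\sigma)$-free windows} if there are integers $0=T_0<T_1<\cdots$ and nonempty sets of times $W_i\subset(T_{i-1},T_i]$, with $T_{i-1}/T_i\to0$ and $|W_i|/T_i\to\beta$, that have the following property. For any measurable $h_i:\X\to[0,\sigma]^K$, $i\ge1$, the model contains noiseless memoryless rewards such that
\begin{itemize}
\item $\bar r_t(\cdot\mid x)=h_i(x)$ for all $t\in W_i$ and all $x$;
\item $\bar r_t(\cdot\mid x)=h_1(x)$ for all $t$, at every $x$ where all the $h_i$ agree.
\end{itemize}
\end{definition}

Taking all $h_i$ equal shows that such a model contains the stationary noiseless rewards with values in $[0,\sigma]$. The noiseless memoryless rewards have $(1,1)$-free windows, with $W_i=(T_{i-1},T_i]$.

\begin{lemma}\label{lem:windows}
If $d$ is not tight, then $\Lip(d)$ has $(\epsilon,\epsilon)$-free windows for some $\epsilon>0$. If $d(1,t)\to\infty$, it has $(1,1)$-free windows.
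\end{lemma}

\begin{proof}
Start with $T_1=1$ and $W_1=\{1\}$. In the first case, let $\epsilon$ witness that $d$ is not tight, and set $\beta=\sigma=\epsilon$. We can choose $T_i\ge iT_{i-1}$ and a set $W_i$ of $\lceil\epsilon T_i\rceil$ times $t\le T_i$ with $d(t,[T_{i-1}])>\sigma$. In the second case, set $\beta=\sigma=1$. All but finitely many $t$ satisfy the same inequality, so we can arrange $|W_i|/T_i\to1$.

In both cases $W_i\subset(T_{i-1},T_i]$, and distinct windows are at distance more than $\sigma$. Use McShane's extension formula \cite{M34}, truncated from above:
\[
\bar r_t(a\mid x)=\min\Big\{\sup_ih_i(x)(a),\ \inf_i\big(h_i(x)(a)+d(t,W_i)\big)\Big\}.
\]
This is measurable in $x$, takes values in $[0,\sigma]$ and is $1$-Lipschitz in $t$. For $t\in W_i$ the infimum is attained at $i$, since the other terms exceed $\sigma$. Where all the $h_i$ agree, the minimum is their common value.
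\end{proof}

\subsection{Consistent rules stop exploring}

Fix a model $\Rc$ with $(\beta,\sigma)$-free windows, a number $s\in(0,1)$ and a point $x_0\in\X$. For an integer $L\ge2$, let
\[
q_L=\Big(1-\frac1L\Big)\min\Big\{s,\frac1{K-1}\Big\}.
\]
Let $\nu_L$ be the law of the following vector $w$. The safe action $K$ has $w(K)=\sigma s$. For $a<K$ we have $w(a)\in\{0,\sigma\}$, and the events $\{w(a)=\sigma\}$ are disjoint, each of probability $q_L$. Then
\begin{equation}\label{eq:nu}
\E[w(K)-w(a)]=\sigma(s-q_L)>0\quad(a<K),\qquad
\E\big[\max_aw(a)-w(K)\big]=\sigma\Big(1-\frac1L\Big)\phi_K(s).
\end{equation}

A \emph{burst instance} begins with deterministic contexts up to some time $T_{i_0}$, $i_0\ge0$. Let $F$ consist of these contexts and $x_0$, and fix $h:F\to[0,\sigma]^K$ with $h(x_0)=0$. For $i\le i_0$, let $h_i$ equal $h$ on $F$ and $0$ elsewhere. For each $i>i_0$, fix a \emph{level} $L_i\ge2$ and a non-atomic probability measure $\mu_i$, and proceed as follows, with all draws independent.
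\begin{itemize}
\item Draw a list of $m_i=\lfloor|W_i|/(L_i^2+L_i)\rfloor$ points from $\mu_i$. The last $L_i^2m_i$ times of $W_i$ form \emph{burst $i$}, during which the contexts make $L_i^2$ passes through the list. At all other times of $(T_{i-1},T_i]$ the context is $x_0$.
\item Fix a countable Borel partition of $\X$ so fine that the event $E_i$, on which the listed points lie in distinct cells, has probability at least $1-1/i$. This is possible by separability and non-atomicity. Draw one vector from $\nu_{L_i}$ for each cell. Let $h_i$ equal $h$ on $F$, and the vector of the cell elsewhere.
\end{itemize}
Almost surely, all sampled points are distinct and outside $F$. The cell vectors are independent of $\XX$. For each realization of them, $\Rc$ contains rewards that give $r_t=h_i(X_t)$ for all $i$ and $t\in(T_{i-1},T_i]$. Note also that
\begin{equation}\label{eq:late}
m_i\le t/L_i\quad\text{whenever burst $i$ has started by time $t$.}
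\end{equation}

\begin{lemma}\label{lem:burst}
Suppose that a rule is universally consistent for $\Rc$ under the context process of a burst instance, and that $L_i=L$ for infinitely many $i$. Along these $i$, in probability,
\[
V_{T_i}\to\sigma\beta\frac L{L+1}s,\qquad
G_i:=\frac1{T_i}\sum_{T_{i-1}<t\le T_i}\big(\max_ar_t(a)-r_t(\hat a_t)\big)\to\sigma\beta\frac{L-1}{L+1}\phi_K(s).
\]
\end{lemma}

\begin{proof}
For each realization of the cell vectors, the rule is consistent against the constant policy $K$. By Fubini's theorem and Fatou's lemma,
\begin{equation}\label{eq:safe}
\limsup_T\frac1T\E\sum_{t\le T}\big(r_t(K)-r_t(\hat a_t)\big)\le0.
\end{equation}
A point of list $i$ is \emph{opened} the first time the rule selects an action other than $K$ on it. Let $N_{i,p}$ be the number of points opened in pass $p$.

Condition on a context sequence in $E_i$. The event that a given point is opened at a given time by a given action does not depend on the vector of its cell, because action $K$ reveals nothing about that vector. By \eqref{eq:nu}, an opening therefore contributes $\sigma(s-q_L)$ on average to the sum in \eqref{eq:safe}. Earlier visits to the point contribute $0$. There are at most $L^2$ later visits, all in later passes, and each contributes at least $-1$. Applying \eqref{eq:safe} at the last time of pass $p$ gives
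\[
\sigma(s-q_L)\E[N_{i,p}\one_{E_i}]\le L^2\sum_{p'<p}\E[N_{i,p'}]+T_{i-1}+T_i\PP(E_i^c)+o(T_i).
\]
By induction on $p\le L^2$, we get $\E[N_{i,p}]=o(T_i)$.

Thus the expected number of times in burst $i$ with $\hat a_t\ne K$ is $o(T_i)$. On $E_i$, the vectors of the listed points are i.i.d.\ with law $\nu_L$. Since $L^2m_i/T_i\to\beta L/(L+1)$ and $T_{i-1}/T_i\to0$, both limits follow from \eqref{eq:nu} and the weak law of large numbers.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\Rc$ have $(\beta,\sigma)$-free windows.
\begin{enumerate}
\item[(a)] Let a rule be universally consistent for $\Rc$ under every $\Cc_1$ process, and let $s\in(0,1)$. There are a deterministic $\Cc_2$ process, stationary noiseless rewards in $\Rc$, a policy $\pi$ and deterministic times along which $V_T\to\sigma\beta s$ and $R_T(\pi)\to\sigma\beta\phi_K(s)$ almost surely.
\item[(b)] Some $\Cc_2$ process is not in $\Cc_\Rc$.
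\end{enumerate}
\end{theorem}

\begin{proof}
(a) We proceed in stages $L=2,3,\dots$, starting with $i_0=0$. At stage $L$, the contexts up to $T_{i_0}$ and their reward vectors $h$ are already fixed. Extend them to a burst instance with $L_i=L$ and $\mu_i=\mu$ for all $i>i_0$.

The resulting process is in $\Cc_1$. Indeed, let $Z_1,Z_2,\dots$ be the sampled points in order of appearance. If $A\cap F=\emptyset$, then $\sum_{t\le T}\one_A(X_t)\le L^2\sum_{j\le T}\one_A(Z_j)$, so $\hat\mu_\N(A)\le L^2\mu(A)$ almost surely. Any sets $A_k\downarrow\emptyset$ eventually avoid the finite set $F$.

By Lemma~\ref{lem:burst}, there is $i=i(L)>i_0$ such that $V_{T_i}$ and $G_i$ are within $1/L$ of their limits with probability more than $1-2^{-L}$. The contexts and reward vectors are independent of the learner's randomness. We can therefore fix their values up to $T_i$ so that this probability, now over the learner alone, is still at least $1-2^{-L}$, and so that the sampled points are distinct and outside $F$. Extend $h$ to these points and start the next stage from $i_0=i(L)$.

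This defines a deterministic sequence of contexts. Set $h=0$ at all points that it does not visit, use the stationary rewards $h$, and let $\pi(x)$ be the smallest maximizer of $h(x)$. Up to time $T_{i(L)}$, the rule behaves as in the realization fixed at stage $L$. Moreover $|R_{T_i}(\pi)-G_i|\le T_{i-1}/T_i$. The Borel--Cantelli lemma gives both limits along the times $T_{i(L)}$.

Finally, the levels of the retained bursts tend to infinity. By \eqref{eq:late}, the number of distinct contexts at a time $t\in(T_{i-1},T_i]$ is at most $1+T_{i-2}+t/L_{i-1}+t/L_i=o(t)$. Hence the sequence is in $\Cc_2$.

(b) Choose disjoint Borel sets $A_L$, $L\ge2$, of positive $\mu$-measure. Take a burst instance with $s=1/2$ and $i_0=0$, in which each level occurs infinitely often and $\mu_i=\mu(\cdot\mid A_{L_i})$.

To check that the process is in $\Cc_2$, fix a sequence of disjoint Borel sets and an integer $M$. The points of a given level form an i.i.d.\ sequence. By Lemma~\ref{lem:known}(c), those of level at most $M$ almost surely visit $o(t)$ of the sets by time $t$. By \eqref{eq:late}, at most $T_{i-2}+2t/M$ points of higher level have appeared by time $t\in(T_{i-1},T_i]$. Letting $M\to\infty$ proves the claim.

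Suppose that some rule is universally consistent under this process. By Lemma~\ref{lem:burst}, for each $L$ there is a burst $i(L)$ of level $L$ such that $G_{i(L)}$ is within $1/L$ of its limit with probability at least $1-2^{-L}$. Let $\pi$ select the smallest maximizer of $h_{i(L)}$ on $A_L$, and action $K$ outside these sets. This policy depends only on the cell vectors. By the Borel--Cantelli lemma, $\limsup_TR_T(\pi)\ge\sigma\beta\phi_K(1/2)>0$ almost surely. By Fubini's theorem the same holds for some fixed realization of the cell vectors, a contradiction.
\end{proof}

Theorem~\ref{thm:price}(ii) is part (a) with $\beta=\sigma=1$. For Theorem~\ref{thm:dichotomy}(ii), Lemma~\ref{lem:windows} shows that $\Rc$ has free windows. Part (a) and Lemma~\ref{lem:known}(d) then exclude an optimistically universal rule. Part (b) and Lemma~\ref{lem:known}(c) give $\Cc_\Rc\subsetneq\Cc_2$.

\section{A learning rule attaining the price}\label{sec:upper}

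\subsection{A one-round game}

A \emph{move} is a pair $z=(g,\kappa)\in[K]\times\{1,2,3\}$. Here $g$ is the action to be played and $\one[\kappa=1]$ is a forecast of its reward. For $r\in\mathbb R^K$ and $b\in[K]$, define
\[
v_b(z,r)=\one[g\ne b]\big(\one[\kappa=1]-r(g)\big),\qquad
\psi(z,r)=\begin{cases}0&\kappa=1,\\ 1&\kappa=2,\\ \sum_{a\ne g}r(a)&\kappa=3.\end{cases}
\]
A learner who plays $g$ can compute $v_b$ for every $b$. The quantity $\psi$ is not observed, but it does not depend on the comparison action $b$.

\begin{lemma}\label{lem:round}
Let $r\in[0,1]^K$.
\begin{enumerate}
\item[(a)] For every move $z=(g,\kappa)$ and action $b$, we have $r(b)-r(g)\le\psi(z,r)+v_b(z,r)$.
\item[(b)] There is a distribution $p^r$ on moves under which $g$ is a fixed maximizer of $r$, $\E\,v_b(z,r)=0$ for all $b$, and $\E\,\psi(z,r)\le\phi_K(r(g))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $b=g$, the claim is $0\le\psi$. Otherwise it is $r(b)\le\psi+\one[\kappa=1]$, which holds for each of the three values of $\kappa$.

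(b) Fix a maximizer $g$ and let $s=r(g)$. Take $\kappa=1$ with probability $s$. Otherwise take whichever of $2$ and $3$ gives the smaller $\psi$. Then $\E v_b=0$ and $\E\psi=(1-s)\min\{1,\sum_{a\ne g}r(a)\}\le\phi_K(s)$.
\end{proof}

\subsection{Enforcing all constraints together}

A \emph{test} is a sequence of functions $u_t(z,r)$, affine in $r\in\mathbb R^K$ and determined measurably by $X_1,\dots,X_t$, such that for some constant $C$,
\[
|u_t(z,r)|\le C(1+\|r\|_1)\ \text{ for }r\in\mathbb R^K,\qquad
\E_{z\sim p^r}u_t(z,r)\le0\ \text{ for }r\in[0,1]^K.
\]

\begin{proposition}\label{prop:queue}
Given countably many tests, there is a procedure that selects moves $z_t=(g_t,\kappa_t)$, plays $g_t$ outside probes, and almost surely satisfies the following, for any process and any online rewards.
\begin{enumerate}
\item[(a)] For each test, $\limsup_T\frac1T\sum_{t\le T}u_t(z_t,r_t)\le0$.
\item[(b)] For each $M\in\N$ and policy $\pi$, $\limsup_T\frac1T\sum_{t\le T,\,n_t>M}v_{\pi(X_t)}(z_t,r_t)\le\sqrt K\,M^{-1/6}$.
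\end{enumerate}
There is also a \emph{passive} procedure that uses only the rewards observed at probes and satisfies (a), whatever is played at other times.
\end{proposition}

\begin{proof}
Enumerate the tests as $u^1,u^2,\dots$ and rescale them so that $u^i$ has constant $C=2^{-i}$. We maintain a nonnegative square-summable vector $Q_t$, with one coordinate per test and one per pair $(x,b)\in\X\times[K]$. Set $Q_0=0$ and $Q_t=(Q_{t-1}+\Delta_t)_+$ coordinatewise, where
\[
\Delta_t(i)=t^{-1/3}u^i_t(z_t,\tilde r_t),\qquad
\Delta_t(x,b)=\one[X_t=x](1-B_t)\,n_t^{-1/3}v_b(z_t,r_t).
\]
The learner can compute both increments.

\emph{Choice of the move.} For a distribution $p$ on moves and $r\in[0,1]^K$, let
\[
\Lambda_t(p,r)=\E_{z\sim p}\Big[t^{-1/3}\sum_iQ_{t-1}(i)u^i_t(z,r)+(1-\gamma_t)n_t^{-1/3}\sum_bQ_{t-1}(X_t,b)v_b(z,r)\Big].
\]
This function is affine in each argument, and $\Lambda_t(p^r,r)\le0$ for every $r$. By the minimax theorem, some $p_t$ satisfies $\Lambda_t(p_t,r)\le0$ for all $r\in[0,1]^K$. We take the one of least Euclidean norm, which is a measurable choice. Draw $z_t\sim p_t$ independently of the randomness of the probe. Since $\E_t\tilde r_t=r_t$,
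\begin{equation}\label{eq:drift}
\E_t\langle Q_{t-1},\Delta_t\rangle=\Lambda_t(p_t,r_t)\le0.
\end{equation}

\emph{Size of $Q_T$.} We have $|\Delta_t(i)|\le2^{-i}\cdot2Kt^{1/20-1/3}$, and so $Q_{t-1}(i)\le2^{-i}\cdot3Kt^{1/20+2/3}$. Similarly, $|\Delta_t(X_t,b)|\le n_t^{-1/3}$ and $Q_{t-1}(X_t,b)\le\frac32n_t^{2/3}$. Hence
\[
\|\Delta_t\|^2\le K+o(1),\qquad|\langle Q_{t-1},\Delta_t\rangle|=O(t^{13/30}).
\]
Sum the inequalities $\|Q_t\|^2\le\|Q_{t-1}\|^2+2\langle Q_{t-1},\Delta_t\rangle+\|\Delta_t\|^2$. By \eqref{eq:drift} and the martingale strong law,
\begin{equation}\label{eq:Q}
\limsup_T\|Q_T\|^2/T\le K\quad(a.s.).
\end{equation}

\emph{Removing the weights.} Consider a scalar recursion $q_j=(q_{j-1}+w_jy_j)_+$, with $q_0=0$ and positive non-increasing weights $w_j$. We claim that
\begin{equation}\label{eq:abel}
\sum_{M<j\le N}y_j\le q_N/w_N\qquad(0\le M<N).
\end{equation}
Indeed, every suffix sum $\sum_{j=k}^Nw_jy_j$ is at most $q_N$. The left side of \eqref{eq:abel} is a combination of these sums, with coefficient $1/w_{M+1}$ for $k=M+1$ and $1/w_k-1/w_{k-1}$ for $M+1<k\le N$. The coefficients are nonnegative and add up to $1/w_N$.

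For (a), \eqref{eq:Q} and \eqref{eq:abel} give $\sum_{t\le T}u^i_t(z_t,\tilde r_t)\le T^{1/3}\|Q_T\|=O(T^{5/6})$. The martingale strong law lets us replace $\tilde r_t$ by $r_t$.

For (b), let $N_x$ be the number of visits to $x$ up to time $T$. Apply \eqref{eq:abel} along the visits to each context. Since $\sum_xN_x=T$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{t\le T,\,n_t>M}(1-B_t)v_{\pi(X_t)}(z_t,r_t)
&\le\sum_{x:N_x>M}N_x^{1/3}Q_T(x,\pi(x))\\
&\le\Big(\sum_{x:N_x>M}N_x^{2/3}\Big)^{1/2}\|Q_T\|\le M^{-1/6}\sqrt T\,\|Q_T\|.
\end{align*}
Probes contribute $o(T)$, so (b) follows from \eqref{eq:Q}.

The passive procedure is obtained by deleting the coordinates $(x,b)$. The proof of (a) is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(i)]
Let $\mathcal L$ be the set of affine functions $\ell$ with rational coefficients such that $\ell\ge\phi_K$ on $[0,1]$. By Lemma~\ref{lem:round}(b), the following are tests:
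\begin{align*}
&\one[n_t\le M]\big(r(\pi^j(X_t))-r(g)\big),&&j\ge1,\ M\in\N\cup\{\infty\},\\
&\one[n_t>M]\big(\psi(z,r)-\ell(r(g))\big),&&\ell\in\mathcal L,\ M\in\N.
\end{align*}
Our rule is the procedure of Proposition~\ref{prop:queue} for these tests. Fix a policy $\pi$. The first family gives, almost surely,
\begin{equation}\label{eq:light}
\limsup_T\frac1T\sum_{t\le T,\,n_t\le M}\big(r_t(\pi(X_t))-r_t(g_t)\big)\le\inf_j\hat\mu_{\{t:\,n_t\le M\}}(\{\pi^j\ne\pi\}).
\end{equation}
If $\XX\in\Cc_1$, the right side vanishes almost surely for $M=\infty$, by Lemma~\ref{lem:known}(a). Probes have density zero, so the rule is consistent.

If $\XX\in\Cc_2$, the right side vanishes almost surely for every finite $M$, by Lemma~\ref{lem:known}(a,b). For the remaining times, Lemma~\ref{lem:round}(a) and Proposition~\ref{prop:queue} give
\[
\sum_{t\le T,\,n_t>M}\big(r_t(\pi(X_t))-r_t(g_t)\big)\le\sum_{t\le T,\,n_t>M}\ell(r_t(g_t))+\sqrt K\,M^{-1/6}T+o(T).
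\]
Since $\ell$ is affine and nonnegative on $[0,1]$, the sum on the right is at most $T\ell(V_T)+o(T)$. Adding \eqref{eq:light} and letting $M\to\infty$, we obtain $\limsup_T(R_T(\pi)-\ell(V_T))\le0$ for all $\ell\in\mathcal L$, almost surely. The same then holds for any minimum of finitely many members of $\mathcal L$. The continuous concave function $\phi_K$ is a uniform limit of such minima, which completes the proof.
\end{proof}

\section{Existence of optimistically universal rules}\label{sec:tight}

Call \emph{expert} a sequence of actions $\xi=(\xi_t)$ in which $\xi_t$ is a measurable function of $(t,X_t)$. We first give a general sufficient condition for consistency, then verify it when $d$ is tight.

\begin{theorem}\label{thm:experts}
Let $\Xi$ be a countable set of experts. There is a rule that is consistent for every process and all memoryless rewards such that, for each $n\ge1$,
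\begin{equation}\label{eq:realizable}
\inf_{\xi\in\Xi}\limsup_T\frac1T\sum_{t\le T,\,n_t=n}\big(\max_a\bar r_t(a)-\bar r_t(\xi_t)\big)=0\quad(a.s.).
\end{equation}
\end{theorem}

\subsection{The learning rule}

Divide time into periods $I_k=[k^4,(k+1)^4)$, $k\ge1$. The rule has the following components, which use independent sources of randomness.

\begin{enumerate}
\item \emph{Generalization.} The passive procedure of Proposition~\ref{prop:queue} proposes an action $g_t$ at every time. Its tests are $\one[n_t=n](r(\xi_t)-r(g))$, for $n\ge1$ and $\xi\in\Xi$.

\item \emph{Shadow runs.} For each context $x$ and integer $p\ge0$, the non-probe times with $X_t=x$ and $2^p\le n_t<2^{p+1}$ form a run, with its own copy of $\IX$. Let $e_t$ be the action this copy would select if it were always followed, and let $e_t=1$ at probes. The rewards do not react to the learner, so $e_t$ is well defined even if the copy is never used.

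\item \emph{Audits.} A context first seen at time $\tau$ is \emph{audited} with probability $\gamma_\tau$. At each visit $t$ to that context, let $\omega_t=1/\gamma_\tau$ if it is audited and $\omega_t=0$ otherwise.

\item \emph{Releases.} A visit at time $t\in I_k$ with $n_t=n$ permanently \emph{releases} the context $X_t$ if $n>\ln k$, or if an $n$-alarm (defined next) was raised in one of the $n^2$ preceding periods. Let $\Uc$ be the set of times $t$ such that $X_t$ is still unreleased after this step. Let $J_{k,n}=\{t\in\Uc\cap I_k:n_t=n\}$.

\item \emph{Alarms.} At the end of $I_k$, for each $n\le\ln k$, raise an $n$-alarm if
\[
\tilde D_{k,n}:=\sum_{t\in J_{k,n}}\big(\omega_t(1-B_t)r_t(e_t)-\tilde r_t(g_t)\big)>\frac{|I_k|}{n^2}.
\]
\end{enumerate}

At a non-probe time, the rule plays $e_t$ if $X_t$ is audited. If $X_t$ is released and not audited, it follows a separate copy of $\IX$, dedicated to this context and started at its release. Otherwise it plays $g_t$. In particular, $\tilde D_{k,n}$ can be computed from the observed rewards.

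\subsection{Analysis of the learning rule}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
All asymptotic statements below hold almost surely. Let $\mathcal H_t$ be generated by $\XX$, all the learner's randomness, and $r_1,\dots,r_{t-1}$. Then $B_t$, $g_t$, $e_t$ and $\one[t\in\Uc]$ are $\mathcal H_t$-measurable, and $\E[r_t\mid\mathcal H_t]=\bar r_t$. Let $\Gamma_t=\max_a\bar r_t(a)-\bar r_t(g_t)\ge0$. Proposition~\ref{prop:queue}(a), the martingale strong law and \eqref{eq:realizable} give
\begin{equation}\label{eq:gap}
\sum_{t\le T,\,n_t=n}\Gamma_t=o(T)\quad\text{for each }n.
\end{equation}

\emph{Step 1: accuracy of the estimates.} Let $D_{k,n}=\sum_{t\in J_{k,n}}((1-B_t)r_t(e_t)-r_t(g_t))$. We claim that for all large $k$ and all $n\le\ln k$,
\begin{equation}\label{eq:acc}
|\tilde D_{k,n}-D_{k,n}|\le2k^{5/2},\qquad D_{k,n}\le k^{5/2}+\sum_{t\in I_k,\,n_t=n}\Gamma_t.
\end{equation}
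Given $\XX$, the set $J_{k,n}$ is determined by the list of alarms raised before $I_k$. It therefore belongs to a family, depending on $\XX$ alone, of at most $2^{k\ln k}$ subsets of $\{t\in I_k:n_t=n\}$. For a fixed member $J$ of this family, consider
\begin{gather*}
\sum_{t\in J}(\omega_t-1)(1-B_t)r_t(e_t),\qquad\sum_{t\in J}\big(\tilde r_t(g_t)-r_t(g_t)\big),\\
\sum_{t\in J}\big[(1-B_t)(r_t-\bar r_t)(e_t)-(r_t-\bar r_t)(g_t)\big].
\end{gather*}
The contexts at the times of $J$ are distinct, and $e_t$ does not depend on the audits. So the first sum has independent centered terms, given the contexts, the rewards and all the learner's randomness except the audits. The second sum is a martingale for the conditional expectations $\E_t$, and the third for $(\mathcal H_t)$.

Each sum has $O(k^3)$ terms of size $O(k^{1/5})$. By the Azuma--Hoeffding inequality, it exceeds $k^{5/2}$ in absolute value with probability at most $2\exp(-c'k^{8/5})$, where $c'=c'(K)>0$. This remains summable in $k$ after a union bound over $J$ and $n$. The Borel--Cantelli lemma and the inequality $(1-B_t)\bar r_t(e_t)-\bar r_t(g_t)\le\Gamma_t$ prove \eqref{eq:acc}.

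\emph{Step 2: few contexts are released.} Fix $n$. Since $|I_k|\ge4k^3$, \eqref{eq:acc} shows that an $n$-alarm in a late period $k$ implies
\[
\sum_{t\in I_k,\,n_t=n}\Gamma_t\ge\frac{|I_k|}{2n^2}.
\]
By \eqref{eq:gap}, the union of the periods with an $n$-alarm has density zero. Since $|I_{k+1}|/|I_k|\to1$, so does the union of the $n^2$ periods following each of them. Also, $n>\ln k$ holds for only finitely many $k$. Thus $o(T)$ contexts are released at their $n$th visit up to time $T$. At most $T/M$ contexts have more than $M$ visits, and $M$ is arbitrary. Hence $o(T)$ contexts are released up to time $T$.

\emph{Step 3: regret of the personalized actions.} Fix a policy $\pi$. Lemma~\ref{lem:runs} applies to the shadow runs, conditionally on the contexts, rewards and probes. It also applies to the copies started at releases, conditionally on the contexts, rewards and all other randomness, because these copies do not influence the alarms.

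Up to time $T$ there are $O(T^{19/20})$ audited contexts, which use $O(T^{19/20}\ln T)$ shadow runs. By Step 2, there are $o(T)$ copies started at releases. Applying Lemma~\ref{lem:runs} with arbitrarily small $\epsilon$, the total regret on all these runs is at most $o(T)$. An audited context has at most $\ln T$ visits in $\Uc\cap[1,T]$, and probes have density zero. Therefore
\begin{equation}\label{eq:reduce}
TR_T(\pi)\le\sum_{t\le T,\,t\in\Uc}\big(r_t(\pi(X_t))-r_t(g_t)\big)+o(T).
\end{equation}

\emph{Step 4: regret on $\Uc$.} Since $|I_k|=o(k^4)$, it is enough to consider $T=(k+1)^4-1$. Fix $M=2^p-1$ with $p\ge1$. By the martingale strong law and \eqref{eq:gap}, the terms of \eqref{eq:reduce} with $n_t\le M$ sum to at most $o(T)$. The other terms sum to at most
\begin{equation}\label{eq:split}
\sum_{t\le T}B_t+\sum_{t\le T,\,t\in\Uc,\,n_t>M}(1-B_t)\big(r_t(\pi(X_t))-r_t(e_t)\big)+\sum_{k'\le k}\ \sum_{M<n\le\ln k'}D_{k',n}.
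\end{equation}

Releases are permanent. So the middle sum is a regret over initial segments of shadow runs, and there are at most $\sum_{p'\ge p}T/2^{p'}\le2T/M$ such runs. By Lemma~\ref{lem:runs}, this sum is eventually at most $(\epsilon+C_\epsilon\sqrt{2/M})T$.

For the last sum, fix $n>M$. In a late period $k'$ with no $n$-alarm, \eqref{eq:acc} gives $D_{k',n}\le|I_{k'}|/n^2+2k^{5/2}$. In a period with an $n$-alarm, we use $D_{k',n}\le|I_{k'}|$. After such an alarm, the sets $J_{k'',n}$ are empty for the next $n^2$ periods, so these periods have no $n$-alarm. Periods grow in length, so those with an $n$-alarm have total length at most $T/n^2+|I_k|$ up to time $T$. Summing over $M<n\le\ln k$ bounds the last sum in \eqref{eq:split} by
\[
\frac{2T}M+\big(|I_k|+2k^{7/2}\big)\ln k+O(1)=\frac{2T}M+o(T).
\]
We conclude that $\limsup_TR_T(\pi)\le\epsilon+C_\epsilon\sqrt{2/M}+2/M$. Let $M\to\infty$, then $\epsilon\to0$.
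\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
Let $c_m(t)$ be a point of $[m]$ nearest to $t$ for $d$. Let $\Xi$ consist of the experts
\[
\xi_t=\pi^{j(c_m(t))}(X_t),\qquad m\ge1,\quad j:[m]\to\N.
\]
This set is countable. We verify \eqref{eq:realizable} for $\XX\in\Cc_2$ and rewards in $\UC(d)$. Fix $n$ and $\epsilon>0$, and let $\Tc=\{t:n_t\le n\}$, so that $(X_t)_{t\in\Tc}\in\Cc_1'$. The Borel sets
\[
A_\delta=\{x:|\bar r_t(a\mid x)-\bar r_{t'}(a\mid x)|>\epsilon\text{ for some }a,t,t'\text{ with }d(t,t')\le\delta\}
\]
decrease to $\emptyset$ as $\delta\downarrow0$. Choose $\delta\le\epsilon$ with $\E[\hat\mu_\Tc(A_\delta)]\le\epsilon$. By tightness, choose $m$ such that $\{t:d(t,[m])>\delta\}$ has upper density at most $\epsilon$. For $c\in[m]$, let $\pi^*_c(x)$ be the smallest maximizer of $\bar r_c(\cdot\mid x)$. By Lemma~\ref{lem:known}(a), choose $j(c)$ with $\E[\hat\mu_\Tc(\{\pi^{j(c)}\ne\pi^*_c\})]\le\epsilon/m$.

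Suppose that $X_t\notin A_\delta$, that $d(t,[m])\le\delta$, and that $\pi^{j(c)}(X_t)=\pi^*_c(X_t)$ for all $c\in[m]$. Then the resulting expert satisfies $\max_a\bar r_t(a)-\bar r_t(\xi_t)\le2\epsilon$. The times in $\Tc$ at which one of these conditions fails have expected upper density at most $3\epsilon$. So the infimum in \eqref{eq:realizable} has expectation at most $5\epsilon$ for every $\epsilon$, and it vanishes almost surely.

The rule of Theorem~\ref{thm:experts} is thus universally consistent for $\Rc$ on all of $\Cc_2$. By Lemma~\ref{lem:known}(c), $\Cc_\Rc=\Cc_2$ and the rule is optimistically universal.
\end{proof}

\section{Model extensions}\label{sec:ext}

\subsection{Convergent and periodic rewards}

Every totally bounded pseudometric is tight. Two examples are
\[
d(t,t')=\Big|\frac1t-\frac1{t'}\Big|\qquad\text{and}\qquad d(t,t')=\sum_{k\ge1}2^{-k}\one[t\not\equiv t'\bmod k].
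\]
Convergent sequences are uniformly continuous for the first, and periodic sequences for the second. Theorem~\ref{thm:dichotomy}(i) therefore applies to memoryless rewards whose means converge at each context, at an arbitrary rate. It also applies when the means are periodic at each context, with unknown periods that may be unbounded over $\X$.

\subsection{Switching, variation and drift budgets}

Let $S:\N\to[0,\infty)$ be non-decreasing. For memoryless rewards, let $\delta_t=\sup_{a,x}|\bar r_{t+1}(a\mid x)-\bar r_t(a\mid x)|$. The \emph{switching}, \emph{variation} and \emph{drift} models with budget $S$ require, respectively, that for all $T$,
\[
\sum_{t<T}\one[\delta_t>0]\le S(T),\qquad\sum_{t<T}\delta_t\le S(T),\qquad\delta_T\le S(T+1)-S(T).
\]

\begin{corollary}
Let $\X$ admit a non-atomic probability measure, and let $\Rc$ be any of these three models.
\begin{itemize}
\item If $S$ is bounded, then $\Cc_\Rc=\Cc_2$ and an optimistically universal rule exists.
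\item If $S$ is unbounded, then $\Cc_\Rc\subsetneq\Cc_2$ and the conclusion of Corollary~\ref{cor:tol} holds for $\Rc$. In particular, no optimistically universal rule exists and the price is exactly $\rho_K$.
\end{itemize}
\end{corollary}

\begin{proof}
All three models contain the stationary rewards. If $S$ is bounded, then $\sum_t\delta_t<\infty$. The means converge, and Theorem~\ref{thm:dichotomy}(i) applies.

Suppose that $S$ is unbounded. We show that each model has $(1,1)$-free windows. For the first two, choose $T_i$ with $T_i\ge iT_{i-1}$ and $S(T_i)\ge i$, and let $W_i=(T_{i-1},T_i]$. Rewards that are constant in time on each $W_i$ respect the budget. The drift model contains $\Lip(d)$ for $d(t,t')=|S(t)-S(t')|$, so Lemma~\ref{lem:windows} applies. Theorem~\ref{thm:lower} now gives $\Cc_\Rc\subsetneq\Cc_2$ and the lower bound $\rho_K$. The upper bounds are Theorem~\ref{thm:price}(i) and Lemma~\ref{lem:known}(e), as in Corollary~\ref{cor:tol}.
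\end{proof}

\begin{thebibliography}{99}
\bibitem{BGZ14} O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem{Bl56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.
\bibitem{B22} M. Blanchard. Universal online learning: an optimistically universal learning rule. \emph{COLT}, 2022.
\bibitem{BHJstat} M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
\bibitem{BHJadv} M. Blanchard, S. Hanneke and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.
\bibitem{BJ23} M. Blanchard and P. Jaillet. Universal regression with adversarial responses. \emph{Annals of Statistics}, 51, 2023.
\bibitem{F99} D. P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.
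\bibitem{H21} S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem{LNPR} D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. arXiv:2108.03837.
\bibitem{Le03} E. Lehrer. Approachability in infinite dimensional spaces. \emph{International Journal of Game Theory}, 31, 2003.
\bibitem{MZ21} T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{M34} E. J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 1934.
\bibitem{Ne10} M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Neu15} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
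\bibitem{NRRX} G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651.
\bibitem{S14} A. Slivkins. Contextual bandits with similarity information. \emph{Journal of Machine Learning Research}, 15, 2014.
\end{thebibliography}

\end{document}
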